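# Soft Essential Loss: How Much NDCG and MAP the Minimizer of ListMLE Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lan, Ma and Li bounded measure-based ranking errors by their essential loss, and the essential loss by the loss of ListMLE. With noisy labels the minimum of the latter is large, and this chain may say nothing about the learned ranking. We prove a guarantee for the minimizer itself, under an arbitrary label distribution. Suppose that the first $k$ objects of the label are the relevant ones, and that some softmax classifier matches the distribution of the next object to within total variation $\varepsilon$, on average over these $k$ steps. Then the ranking learned by top-$k$ ListMLE is within $O(\varepsilon\log(1/\varepsilon))$ of the Bayes-optimal precision at $k$, and within $O(\varepsilon\log^2(1/\varepsilon))$ of the Bayes-optimal NDCG and MAP. The constants do not depend on $k$, on the number $n$ of objects, or on the range of the scores, and $O(n/\varepsilon^2)$ labels suffice. The underlying bound is optimal up to a logarithmic factor. We also prove that the minimizer of weighted ListMLE has an expected (1−NDCG) of at most 21 times the smallest expected essential loss on the label permutations.

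## 1 Introduction

A ranking function is usually trained with a convex loss and evaluated with a measure such as NDCG or MAP. Chen et al. [3] asked whether the training really optimizes these measures. They viewed a ranked list as a sequence of classification tasks, each of which selects the next object, and called the weighted number of mistakes the *essential loss*. They proved that it lies between the ranking errors and several convex losses, including that of ListMLE [15].

This settles the question when the convex loss can be made small. Otherwise a step is missing, since an upper bound need not have a good minimizer. In Section 3.1 we give a distribution on which the best ranking function makes half a mistake per list, while every ranking function has ListMLE loss of order $n$. Consistency, proposed as future work in [3], cannot supply the missing step in general: no convex score-based loss is consistent for MAP [2]. We therefore ask *how far from optimal the minimizer of ListMLE can be, given that some ranking function handles the sequence of classification tasks well*.

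There is reason to expect a bad answer. ListMLE is maximum likelihood for the Plackett–Luce model, and it has the form of Cox's partial likelihood [5], which is sensitive to outliers [1]. It is also next-token prediction, which in general can amplify misspecification by a factor that grows with the length of the sequence [8, 12].

We show that the answer is good. We define the *soft essential loss*, which compares distributions of the next object in total variation. Its infimum is at most the best expected essential loss. It also vanishes for Plackett–Luce labels, and for fixed ratings with randomly broken ties. Our main theorem bounds the regret of the ListMLE ranking by this infimum, up to a logarithmic factor, at all cut-offs at once. Bounds for NDCG and MAP follow.

The proof never uses the value of the ListMLE loss. It uses the first-order condition: at a minimizer, every set of objects is predicted as often as it is selected. We show that two ranking functions which both nearly satisfy this condition must order the objects in nearly the same way, if one of them nearly generates the labels.

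## 2 Related work

### 2.1 Loss functions

Fix a query with objects $1,\dots,n$. A ranking function is a vector $f\in\mathbb R^n$, and $\pi_f$ sorts it in decreasing order, with any fixed rule for ties. The label is a random permutation $y$, where $y(s)$ is the object at position $s$. If the objects have $K$-level ratings $l$, then $y$ is the permutation consistent with them that is given to the algorithm.

Let $S_s=\{y(s),\dots,y(n)\}$, and let $p^f_s$ be the distribution on $S_s$ proportional to $e^{f_j}$. For $1\le k\le n$, the top-$k$ ListMLE loss [16] is
$$L^l(f;y)=-\sum_{s=1}^k\ln p_s^f(y(s)).$$
The case $k=n$ is ListMLE. For $g$ without ties, the essential loss on $y$ is
$$L_\beta(g;y)=\sum_{s}\beta(s)\,I\{\arg\max_{j\in S_s}g_j\ne y(s)\}.$$
For ratings, [3] further minimizes this over the consistent permutations. Proposition 1 shows that our results cannot hold with that additional minimum.

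### 2.2 Ranking measures

Write $\pi[c]$ for the set of the first $c$ objects of $\pi$, and define the overlap
$$O_{a,c}(\pi,y)=|y[a]\cap\pi[c]|.$$
Let $G_s=G(l(y(s)))$ be the gain at position $s$ of the label, and let $D_s$ be the discount. Both are non-negative and non-increasing, and we set them to zero for $s>n$. With $N_n=\sum_sG_sD_s>0$, summation by parts gives
$$NDCG=\frac1{N_n}\sum_{a,c}(G_a-G_{a+1})(D_c-D_{c+1})\,O_{a,c}.\tag{1}$$
If the relevant objects are $y[m]$ and $\Gamma(x)=x(x+1)/2$, then
$$m\cdot MAP=\sum_{c=1}^n\frac{\Gamma(O_{m,c})-\Gamma(O_{m,c-1})}{c}=\sum_{c=1}^{n-1}\frac{\Gamma(O_{m,c})}{c(c+1)}+\frac{\Gamma(m)}n.\tag{2}$$
The *regret* of $f$ is the largest expected measure of any ranking, minus the expected measure of $\pi_f$.

### 2.3 Previous bounds

The closest result is that of [3]. For $k=n$,
$$1-NDCG\le\frac{G(K-1)D_1}{N_n\ln2}L^l(f;y),\qquad 1-MAP\le\frac{L^l(f;y)}{m\ln 2}.\tag{3}$$

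Consistency of ListMLE for permutation-level 0-1 losses has been studied under order-preservation assumptions [15, 16]. Estimation bounds for Plackett–Luce and Cox models assume a correct model and bounded scores [6, 13, 19]. Consistency of likelihood methods for the concordance index is known within specified model families [10]. Oracle bounds in Kullback–Leibler divergence hold under misspecification [17], but the best divergence can be linear in $n$ when the soft essential loss is constant.

For NDCG alone, other convex losses are exactly consistent [11]. Our subject is ListMLE, whose single minimizer is evaluated with many measures. We know of no earlier regret bound for it that tolerates errors in total variation uniformly in the list length and the range of the scores.

We borrow three standard tools: exponential clocks for the Plackett–Luce model [18], step-by-step maximal coupling [9], and the likelihood equations [7]. The last step of Theorem 3 is a weighted form of a sorting argument in [4].

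## 3 Main results

Throughout, $C$ and $O(\cdot)$ involve only absolute constants.

### 3.1 Soft essential loss: ranking as a sequence of noisy classifications

**Definition 1.** *Let $q_s$ be the conditional distribution of $y(s)$ given $y(1),\dots,y(s-1)$. The **soft essential loss** of $g$ and its infimum are*
$$\mathcal E(g)=E\sum_{s=1}^k\mathrm{TV}(q_s,p_s^g),\qquad \mathcal E^*=\inf_{g\in\mathbb R^n}\mathcal E(g).$$

If $g$ has no ties, then $\mathcal E(\lambda g)\to EL_\beta(g;y)$ as $\lambda\to\infty$, where $\beta(s)=I\{s\le k\}$. Thus $\mathcal E^*$ is at most the best expected essential loss. For Plackett–Luce labels, $\mathcal E^*=0$. The same holds when the ratings are fixed and their ties are broken uniformly, as one sees by taking $g=\lambda l$.

For an example, let $k=n$, and let $y$ be $(1,\dots,n)$ or $(n,1,\dots,n-1)$ with equal probability. Then $\mathcal E^*\le1/2$. On the other hand, put $d_s=f_s-f_{s+1}$. Using $\ln(1+e^x)\ge x/2$, we have for every $f$
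$$2EL^l(f;y)\ge\sum_{s<n}\ln(1+e^{-d_s})+\ln(1+e^{f_1-f_n})\ge\sum_{s<n}\ln\big(2\cosh(d_s/2)\big)\ge(n-1)\ln2.$$
So (3) does not give a vanishing error here.

We measure the distance of $f$ from stationarity by
$$\rho(f)=\max_{B\subseteq\{1,\dots,n\}}\Big|E\sum_{s=1}^k\big(p_s^f(B)-I\{y(s)\in B\}\big)\Big|=\tfrac12\|\nabla EL^l(f;y)\|_1.$$

**Lemma 1.** *Let $\Delta(f)=EL^l(f;y)-\inf_{f'}EL^l(f';y)$. Then $\rho(f)\le\sqrt{k\Delta(f)/2}$. Moreover, for all $g$ and $B$,*
$$\Big|E\sum_{s=1}^k\big(p^f_s(B)-p^g_s(B)\big)\Big|\le\mathcal E(g)+\rho(f).$$

*Proof.* Adding $t$ to the scores in $B$ changes the loss of step $s$ by $\ln(1+(e^t-1)p_s^f(B))-tI\{y(s)\in B\}$. By Hoeffding's lemma the logarithm is at most $tp_s^f(B)+t^2/8$. Summing and optimizing over $t$ and $B$ gives $\Delta(f)\ge2\rho(f)^2/k$. The second claim follows from $Eq_s(B)=P(y(s)\in B)$ and the triangle inequality. □

Until the end of Section 3.3, fix $f$, $g$ and a positive number $\eta\ge\mathcal E(g)+\rho(f)$. We generate the label in continuous time.

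Give each object $j$ an independent Poisson process of rate $v_j=e^{g_j}$, with first point $T_j$. Let $\sigma$ order the objects by increasing $T_j$. Write $T_{(a)}$ for the $a$-th smallest of these times, with $T_{(0)}=0$.

Initially all objects remain. A step occurs whenever the process of a remaining object has a point, and we say that this object is *proposed*. Given the past, the proposal at step $s$ has distribution $p_s^g$. We draw $y(s)$ from a maximal coupling of $p_s^g$ and $q_s$, conditionally on the proposal, and remove $y(s)$. The step *fails* if $y(s)$ is not the proposal. We stop at the time $t_k$ of step $k$.

The resulting $y(1),\dots,y(k)$ have the given distribution. Let $S(t)$ be the set remaining at time $t$. Let $F$ be the number of failed steps, and $Z$ the set of objects proposed or removed in failed steps.

**Lemma 2.** *The following hold.*

1. *$EF\le\eta$ and $E|Z|\le2\eta$.*
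2. *If $j\notin Z$ and $t\le t_k$, then $j\in S(t)$ if and only if $T_j>t$.*
3. *$t_k\ge T_{(k-F)}$, and $|y[a]\setminus\sigma[a]|\le|Z|$ for $a\le k$.*

*Proof.* Step $s$ fails with conditional probability $\mathrm{TV}(q_s,p_s^g)$, which gives (1). An object outside $Z$ is removed exactly when it is first proposed, which gives (2).

The $k-F$ successful steps remove distinct objects with $T_j\le t_k$. By (2), the sets $y[a]\setminus Z$ and $\sigma[a]\setminus Z$ are initial segments of the same order. Hence one of the equally large sets $y[a]\setminus\sigma[a]$ and $\sigma[a]\setminus y[a]$ lies in $Z$. □

Let $w_j=\lambda e^{f_j}$, where $\lambda>0$ is a constant that we may choose. Put
$$V_B(t)=\sum_{j\in B\cap S(t)}v_j,\qquad W_B(t)=\sum_{j\in B\cap S(t)}w_j.$$
Omit the subscript when $B$ contains all objects, and set $u=V/W$.

Given the past, a step lasts $1/V$ on average, and its proposal lies in $B$ with probability $V_B/V$. Thus $V_B$ is the rate of proposals from $B$, and Lemma 1 becomes
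$$\Big|E\int_0^{t_k}(uW_B-V_B)\,dt\Big|\le\eta\qquad\text{for every set }B.\tag{4}$$

### 3.2 Soft essential loss: upper bound of the disorder between ranking functions

Call $(i,j)$ an *inversion* if $v_i\ge v_j$ and $f_i\le f_j$. Call an object $j$ *reliable* if $P(j\in Z)\le1/10$. At most $20\eta$ objects are unreliable. Adding a constant to $g$ only changes the unit of time, and in this subsection we assume that
$$P(t_k\le1)\le1/25.\tag{5}$$

We first apply (4) to $A=\{j:w_j>v_j\}$. Define
$$X=\sum_{j\in S(t)}(w_j-v_j)_+,\qquad Y=\sum_{j\in S(t)}(v_j-w_j)_+,\qquad \varphi=uW_A-V_A=V_{A^c}-uW_{A^c}.$$
The first expression for $\varphi$ gives $\varphi\ge uX$ when $u\ge1$. The second gives $\varphi\ge Y$ when $u\le1$. Consequently, for every $\lambda$,
$$\varphi\ge\min\{X,Y\}\ge0,\qquad E\int_0^{t_k}\varphi\,dt\le\eta.\tag{6}$$

**Lemma 3.** *Let $0<\tau\le1$. For any family of disjoint inversions $(i,j)$ of reliable objects with $v_i\le1/(10\tau)$,*
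$$\tau\sum_{(i,j)}(v_i-v_j)\le20\eta.$$

*Proof.* Choose $\lambda$ so that $w$ and $v$ have equal sums over the objects of the family. The sums of $(w-v)_+$ and $(v-w)_+$ over these objects then have a common value $x$. Since $v_i-v_j\le(v_i-w_i)+(w_j-v_j)$, it suffices to prove $\tau x\le10\eta$.

Each of these objects lies in $Z$ or has its first point by time $\tau$ with probability at most $1/5$. By Markov's inequality, such objects carry more than three quarters of a given one of the two sums with probability at most $4/15$.

Therefore, with probability at least $1-8/15-1/25>2/5$, we have $t_k>\tau$ and $\min\{X,Y\}\ge x/4$ throughout $[0,\tau]$. By (6), $\eta\ge\tau x/10$. □

Lemma 3 treats one scale of the rates. There may be as many as $n$ scales, so we cannot sum it over them. The next lemma treats all the larger scales together.

**Lemma 4.** *Let $I$ and $J$ each consist of $b$ reliable objects. Suppose that $v_i>1/10$, $v_j\le1/50$ and $f_i\le f_j$ for all $i\in I$ and $j\in J$. Then $b\le C\eta\ln(e+k/\eta)$.*

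*Proof.* Let $b\ge1$. Lemma 3, for one pair and $\tau=1/(10v_i)$, gives $\eta\ge1/250$. Hence $1/b=O(\eta/b)$. We may also assume that $b/\eta$ exceeds a large absolute constant.

First, we choose a set to which (4) will be applied. Put $\omega=1/25$, and choose $\lambda$ so that $w_i\le\omega\le w_j$ for $i\in I$ and $j\in J$. Let $\mu_j=\min\{1,v_j/(2\omega)\}$.

List all the objects by increasing $w_j/v_j$. Take the shortest initial segment in which the objects with $w_j\le\omega$ have total $\mu$-mass at least $b$. Let $B$ be these objects, $H$ the other objects of the segment, and $R$ the objects outside it.

Each $i\in I$ has $\mu_i=1$ and $w_i/v_i<1/2$. So the segment exists, and $w_j\le v_j/2$ throughout it. It follows that $w_j\le\omega\mu_j$ on $B$, and
$$b\le\mu(B)\le2b,\qquad W_B\le2\omega b.$$
Set $\chi=V_B-uW_B$. By (4), $E\int_0^{t_k}\chi\,dt\le\eta$.

Let $\zeta$ be the first time at which fewer than $b/2$ objects of $J$ remain, or $t_k$ if there is no such time. Let $\Omega_1$ be the event that more than $b/2$ objects of $J$ lie in $Z$ or have $T_j\le1$. The number with $T_j\le1$ has mean and variance at most $b/50$. By the inequalities of Markov and Chebyshev,
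$$P(\Omega_1)=O(\eta/b).$$
Outside $\Omega_1$, either $\zeta>1$ or $\zeta=t_k$.

Second, we consider the times before $\zeta$. Each remaining object of $J$ contributes at least $\omega/2$ to $X$, so $X\ge\omega b/4$. There are two cases.

- If $u\ge1$, then $uW_B\le8uX\le8\varphi$.
- If $u\le1$, then $uW_B\le V_B/2$.

In both cases $\chi\ge V_B/2-8\varphi$.

The number of $j\in B$ with $T_j\le1$ is a sum of independent indicators, with mean at least $(1-e^{-2\omega})\mu(B)\ge b/14$. It is therefore at least $b/25$ with probability $1-O(1/b)$. Also $P(|Z|>b/50)=O(\eta/b)$, and $P(\zeta\le1)\le1/25+P(\Omega_1)$.

Thus, with probability at least $1/2$, there are at least $b/50$ proposals from $B$ before $\zeta$. Since their rate is $V_B$, we have $E\int_0^\zeta V_B\,dt\ge b/100$. With (6), this gives
$$E\int_0^\zeta\chi\,dt\ge b/200-8\eta.\tag{7}$$

Let $n_H(t)=|H\cap S(t)|$. Every object of $H$ has $v_j-w_j\ge w_j>\omega$. Hence, before $\zeta$,
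$$\varphi\ge\omega\min\{b/4,n_H(t)\}.$$
On the event $\Omega_2=\{\zeta>1,\ n_H(\zeta)>b/400\}$, the integral of $\varphi$ is thus at least $\omega b/400$. By (6), $P(\Omega_2)=O(\eta/b)$.

Third, we consider the times after $\zeta$. The order of the list gives $V_BW_R\ge V_RW_B$. Therefore
$$\chi=\frac{V_B(W_H+W_R)-(V_H+V_R)W_B}{W}\ge-V_H\frac{W_B}{W}\ge-V_H\frac{2b}{2b+n_H}.$$
It follows that $-E\int_\zeta^{t_k}\chi\,dt$ is at most the expected sum of $2b/(2b+n_H)$ over the proposals from $H$ after $\zeta$, with $n_H$ evaluated just before the step.

Failed steps contribute at most $F$ to this sum. There are at most $k$ successful proposals from $H$, and they occur at distinct positive values of $n_H$. Their contribution is zero if $\zeta=t_k$, and is always at most
$$\sum_{r=1}^{\min\{k,n_H(\zeta)\}}\frac{2b}{2b+r}\le\min\Big\{n_H(\zeta),\ 2b\ln\Big(1+\frac k{2b}\Big)\Big\}.$$
In particular, it is at most $b/400$ outside $\Omega_1\cup\Omega_2$. Hence
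$$E\int_\zeta^{t_k}\chi\,dt\ge-\eta-b/400-O\big(\eta\ln(1+k/b)\big).\tag{8}$$

Adding (7) and (8), we obtain $b/400\le10\eta+O(\eta\ln(1+k/b))$. Since $b\ge\eta$, the lemma follows. □

### 3.3 Soft essential loss: upper bound of the regret

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. For any label distribution, any $k\le n$ and any $f$, let*
$$\eta=\mathcal E^*+\rho(f),\qquad\Phi=C\eta\ln(e+k/\eta),$$
*with $\Phi=0$ if $\eta=0$. Then for all $a\le k$ and $c\le n$, every non-decreasing 1-Lipschitz function $h$ on $\{0,\dots,\min\{a,c\}\}$, and every ranking $\pi$,*
$$Eh\big(O_{a,c}(\pi,y)\big)-Eh\big(O_{a,c}(\pi_f,y)\big)\le\min\{a,c,\Phi\}.$$

*Proof.* The bound $\min\{a,c\}$ is immediate. By continuity, it suffices to prove the bound $\Phi$ for each $g$ and each positive $\eta\ge\mathcal E(g)+\rho(f)$.

First, we replace $y$ by $\sigma$. Let $d=\lfloor50\eta\rfloor$ and $k'=k-d$. If $k'\le0$, then $a\le50\eta$ and we are done. Otherwise put $a'=\min\{a,k'\}$. By Lemma 2, for every ranking $\pi$,
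$$E\big|O_{a,c}(\pi,y)-O_{a',c}(\pi,\sigma)\big|\le d+2\eta\le52\eta.$$
So it suffices to bound the regret for $Eh(O_{a',c}(\cdot,\sigma))$, at an additional cost of $104\eta$.

Second, we express this regret through inversions. Let $m_j=P(j\in\sigma[a'])$, and suppose that $v_i\ge v_j$. Condition on all the other clocks and on the unordered pair $\{T_i,T_j\}$. Comparing the two densities shows that $T_i$ is the smaller one with probability at least $1/2$. Thus, for every set $U$ containing neither object,
$$\delta_U=P(\sigma[a']=U\cup\{i\})-P(\sigma[a']=U\cup\{j\})\ge0.$$
Moreover, $\sum_U\delta_U=m_i-m_j$.

Replace $j$ by $i$ in a top-$c$ set that contains $j$ but not $i$. The expected value of $h$ changes by a sum of the $\delta_U$, each multiplied by an increment of $h$. This change lies in $[0,m_i-m_j]$, so $\pi_g$ is optimal for $\sigma$.

Now match the objects $i\in\pi_g[c]\setminus\pi_f[c]$ with the objects $j\in\pi_f[c]\setminus\pi_g[c]$ in any way. Any two objects from these respective sets form an inversion. The regret is at most the sum of $m_i-m_j$ over the matched pairs. We may assume that there is at least one pair.

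Third, we choose the unit of time. Define $t_0$ by $P(T_{(k')}\le t_0)=1/50$. If $T_{(k')}>rt_0$, then in each of $r$ disjoint intervals of length $t_0$, fewer than $k'$ of the Poisson processes have a point. This has probability $(49/50)^r$, so $ET_{(k')}\le50t_0$.

Let $v^*$ be the largest rate in $\pi_f[c]\setminus\pi_g[c]$. Rescale time so that
$$\min\{t_0,1/(50v^*)\}=1.$$
Then $v^*\le1/50$. Since $P(F>d)\le1/50$, Lemma 2 gives (5).

Optional stopping gives $m_j=v_jE\min\{T_j,T_{(a')}\}$. The conditioning argument above also gives $E\min\{T_i,T_{(a')}\}\le E\min\{T_j,T_{(a')}\}$. Hence each matched pair satisfies
$$m_i-m_j\le(v_i-v_j)E\min\{T_i,T_{(a')}\}\le(v_i-v_j)\min\{1/v^*,50t_0\}=50(v_i-v_j).$$
It also satisfies $m_i-m_j\le1$.

Finally, we divide the matched pairs into three groups.

- Pairs containing an unreliable object contribute at most $20\eta$.
- Reliable pairs with $v_i\le1/10$ contribute at most $1000\eta$, by Lemma 3 with $\tau=1$.
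- Reliable pairs with $v_i>1/10$ contribute $O(\eta\ln(e+k/\eta))$, by Lemma 4.

Adding these bounds proves the theorem. □

Since $\Phi$ is concave and increasing in $\eta$, the theorem remains true after averaging both the regret and $\eta$ over queries.

### 3.4 Summary

The next theorem is the counterpart of (3) for noisy labels. It bounds the regret, and at a minimizer of the expected loss its right-hand side depends on the noise only through $\mathcal E^*$.

**Theorem 2.** *Suppose that the number of objects at each rating level is fixed for the query, that $G_s=0$ for $s>k$, and that $1\le m\le k$. With $\eta$ and $\Phi$ as in Theorem 1, the following hold.*

1. *The NDCG regret of $f$ is at most*
$$\frac1{N_n}\int_0^\Phi G_{\lceil x\rceil}D_{\lceil x\rceil}\,dx\le\frac{G(K-1)D_1}{N_n}\,\Phi.$$
2. *If $\Phi\le m$, the MAP regret of $f$ is at most $\frac\Phi m\big(2+\ln\frac m\Phi\big)$.*
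3. *For 2-level ratings with $m=k$, the discount $D_s=1/\log_2(1+s)$ and $\varepsilon=\eta/k\le1/2$, both regrets are $O(\varepsilon\ln^2(1/\varepsilon))$.*
4. *If $\hat f$ minimizes the average loss on $M$ independent labels to within $kn/M$, then $E\rho(\hat f)/k=O(\sqrt{n/M})$.*

*Proof.* (1) Apply Theorem 1 with $h(x)=x$ to each term of Eq. (1). Then use $\min\{a,c,\Phi\}=\int_0^\Phi I\{x\le a\}I\{x\le c\}\,dx$ and sum over $a$ and $c$.

(2) Apply Theorem 1 with $h=\Gamma/\min\{c,m\}$ to each term of Eq. (2). The regret, multiplied by $m$, is at most
$$\sum_{c\ge1}\frac{\min\{c,m\}\min\{c,\Phi\}}{c(c+1)}\le\int_0^m\min\{1,\Phi/x\}\,dx+\Phi=\Phi\Big(2+\ln\frac m\Phi\Big).$$

(3) The claim is trivial if $\Phi>k$. Otherwise, note that $N_n\ge kG_1D_k$, and that $D_s/D_k\le1+\log_2(k/s)$ for $s\le k$. By the first two parts, both regrets are $O((\Phi/k)\ln(ek/\Phi))$. Substituting $\Phi$, and using $\Phi\ge\eta$, gives the claim.

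(4) We have
$$p_s^f(B)=\int_0^1I\Big\{\sum_{j\in S_s}e^{f_j}(I\{j\in B\}-\theta)>0\Big\}\,d\theta.$$
For each $\theta$, the integrand is a homogeneous halfspace evaluated at the indicator vector of $S_s$. Likewise, $I\{y(s)\in B\}$ is such a halfspace evaluated at the indicator vector of $y(s)$.

These halfspaces have VC dimension $n$. For a class of VC dimension $n$, the expected uniform deviation of empirical means is $O(\sqrt{n/M})$ [14, Theorem 8.3.23]. Summing over $s$, the expected supremum over $f$ of the difference between $\rho(f)$ and its empirical version is $O(k\sqrt{n/M})$. By Lemma 1, the empirical version at $\hat f$ is at most $k\sqrt{n/(2M)}$. □

We next show that Theorem 1 is optimal up to its logarithm. The same example shows that $\mathcal E^*$ cannot be replaced by the Bayes error, or by the essential loss minimized over consistent permutations.

**Proposition 1.** *Let $b\ge1$ and $k=n\ge30b$. There is a distribution of 3-level ratings, with uniformly broken ties, such that $\mathcal E^*\le7.5b$ and the minimizer of ListMLE has regret at least $b/2$ in $O_{b,b}$. For $b=1$, its expected (1−MAP) at the highest rating level is at least $3/8$. In that case the Bayes error, and the best expected unit-weight essential loss minimized over consistent permutations, are both $O(1/n)$.*

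*Proof.* Take groups $A_2,A_1,A_0$ of sizes $b$, $b$ and $n'=n-2b$, and put $\kappa=7b/n'\le1/4$. With probability $1-\kappa$, list the groups in this order, each in uniformly random order. With probability $\kappa$, list $A_1$ in random order and then all the other objects in random order. The first $b$ positions have rating 2, the next $b$ have rating 1, and the rest have rating 0.

Giving score $\lambda r$ to $A_r$ and letting $\lambda\to\infty$ shows that $\mathcal E^*\le\kappa n\le7.5b$.

The directed graph of possible precedences is strongly connected. The minimizer therefore exists and is unique up to an additive constant [7]. By symmetry, $e^f$ takes values $\alpha_2,\alpha_1,1$ on the three groups. Stationarity says that $E\sum_sp_s^f(j)=1$ for every $j$.

An object of $A_1$ remains for at most $2b$ steps, and all of $A_0$ remains during them. Hence $\alpha_1\ge n'/(2b)$. Suppose that $\alpha_2\ge\alpha_1$. In the event of probability $\kappa$, an object of $A_2$ remains for more than $n'/2$ steps after $A_1$, on average. At each of these steps its probability is at least $\alpha_2/(b\alpha_2+n')\ge1/(3b)$. This gives $1\ge\kappa n'/(6b)=7/6$, a contradiction.

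Thus all of $A_1$ is ranked above all of $A_2$. The expected overlap of $\pi_f$ is at most $\kappa b$, while the order $A_2,A_1,A_0$ achieves $(1-\kappa)b$. For $b=1$, the MAP of $\pi_f$ is at most $1/2$ with probability at least $3/4$. The order $A_2,A_1,A_0$ is perfect with probability $1-\kappa$, and otherwise makes at most two mistakes on its best consistent permutation. □

## 4 Discussion

Chen et al. [3] proposed the weighted loss
$$\tilde L^l(f;y)=-\sum_{s=1}^n\beta(s)\ln p^f_s(y(s)),$$
on the grounds that it is a tighter upper bound. We now prove a guarantee for its minimizer. When the comparison is with the original essential loss, no logarithm is needed, and the numbers of objects at the rating levels may be random.

Let $\beta(1)\ge\dots\ge\beta(n)\ge\beta(n+1)=0$ be bounded weights, with any joint distribution with $y$. Define $\rho_\beta(f)$ like $\rho(f)$, with step $s\le n$ weighted by $\beta(s)$. The proof of Lemma 1 shows that $\rho_\beta(f)^2$ is at most $\frac12E\sum_s\beta(s)$ times the excess weighted loss. Write $d_c(\pi,y)=c-O_{c,c}(\pi,y)$.

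**Theorem 3.** *For every $f$,*
$$E\sum_c\big(\beta(c)-\beta(c+1)\big)d_c(\pi_f,y)\le21\min_gEL_\beta(g;y)+6\rho_\beta(f).$$
*The left-hand side is at least $E(1-NDCG)$ if $\beta(s)=G_sD_s/N_n$. It is at least $E(1-MAP)$ if $\beta(s)=\frac1m\big(1+\sum_{c=s}^m\frac1c\big)I\{s\le m\}$.*

*Proof.* The claim for NDCG follows from Eq. (1) and $\min\{a,c\}-O_{a,c}\le d_{\min\{a,c\}}$. For MAP, a relevant object at rank $c\le m$ contributes at most $d_c/c$ to $m(1-MAP)$. Each of the other $d_m$ relevant objects contributes at most 1.

For the inequality, fix $g$ without ties and number the objects by decreasing $g$. Put $\ell=EL_\beta(g;y)$, $\rho=\rho_\beta(f)$ and $w_j=e^{f_j}$. In this proof, $p_i$ and $\gamma_i$ denote the softmax distribution and the weight of the step that selects object $i$, and $Z$ is the set of objects at whose steps $g$ errs. Define
$$\bar\beta_j=E\beta(j),\qquad z_j=E\gamma_jI\{j\in Z\},\qquad\delta_j=\bar\beta_j-E\gamma_jI\{j\notin Z\}.$$

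If $i\notin Z$, then $1,\dots,i-1$ precede $i$ in $y$. Hence $\gamma_i\le\beta(i)$, and $p_i$ is supported on $\{i,\dots,n\}$. It follows that $\delta_j\ge0$ and $\sum\delta_j=\sum z_j=\ell$.

Let $e_j=E\sum_i\gamma_ip_i(j)$ and $r_j=(e_j-E\gamma_j)_+$. Then
$$e_j\le\bar\beta_j+z_j+r_j,\qquad\sum_jr_j\le\rho.\tag{9}$$

First, we set aside the objects $H=\{j:2z_j\ge\bar\beta_j\}$, and let $R$ be the others. By (9), $\sum_{j\in H}e_j\le3\ell+\rho$. For $i\le h$ in $R$, put
$$\tilde p_i(h)=\frac{w_h}{\sum_{j\in R,\,j\ge i}w_j}.$$
With sums over $i\in R$, $i\le h$, define
$$\tilde e_h=\sum_i\bar\beta_i\tilde p_i(h),\qquad t_h=\sum_i\tilde p_i(h)\big(\delta_i+E\gamma_ip_i(H)\big).$$
Since each $\tilde p_i$ is a distribution, $\sum_R\tilde e_h=\sum_R\bar\beta_h$ and $\sum_Rt_h\le4\ell+\rho$.

Second, let $h\in R$, $j\ge h$ and $w_j\ge w_h$. For $i\in R$ with $i\le h$, we claim that
$$\gamma_ip_i(j)\ge\tilde p_i(h)\big(\gamma_iI\{i\notin Z\}-\gamma_ip_i(H)-\gamma_jI\{j\in Z\}\big).$$
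If $i\in Z$, the right-hand side is non-positive. The same is true if $j$ precedes $i$ in $y$, since then $j\in Z$ and $\gamma_j\ge\gamma_i$. In the remaining case, $p_i(j)\ge(1-p_i(H))\tilde p_i(h)$. This proves the claim.

Taking expectations, summing over $i$ and using $\bar\beta_i\ge\bar\beta_h$, we obtain
$$e_j\ge\tilde e_h(1-z_j/\bar\beta_h)-t_h.\tag{10}$$
For $j=h$, inequalities (9) and (10) give $(\tilde e_h-\bar\beta_h)_+\le4z_h+2r_h+2t_h$. Therefore
$$\sum_R(\bar\beta_h-\tilde e_h)_+=\sum_R(\tilde e_h-\bar\beta_h)_+\le12\ell+4\rho.$$

Set $x_h=(\bar\beta_h-\tilde e_h)_++t_h$ on $R$ and $x_h=2z_h$ on $H$. Set $x'_j=2z_j+r_j$ for all $j$. These numbers sum to at most $20\ell+6\rho$. Every pair $h<j$ with $w_h\le w_j$ satisfies
$$\bar\beta_h-\bar\beta_j\le x_h+x'_j.\tag{11}$$
This is immediate if $h\in H$ or $z_j>\bar\beta_h$, and otherwise follows from (9) and (10).

Third, fix $c$ and $\theta\in(\bar\beta_{c+1},\bar\beta_c)$. Match $\pi_g[c]\setminus\pi_f[c]$ with $\pi_f[c]\setminus\pi_g[c]$. Applying (11) to each pair gives
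$$d_c(\pi_f,\pi_g)\le\#\{h:0<\bar\beta_h-\theta\le x_h\}+\#\{j:0<\theta-\bar\beta_j\le x'_j\}.$$
Integrating over $\theta$ and summing over $c$,
$$\sum_c(\bar\beta_c-\bar\beta_{c+1})d_c(\pi_f,\pi_g)\le20\ell+6\rho.$$

Finally, $d_c(\pi_f,y)\le d_c(\pi_f,\pi_g)+d_c(\pi_g,y)$ and $d_c(\pi_g,y)\le|Z\cap y[c]|$. The expected weighted sum of the last terms is $\ell$, which completes the proof. □

## 5 Conclusion and future work

We have bounded the regret of the ranking learned by ListMLE in terms of the best soft essential loss, for arbitrary label distributions. For weighted ListMLE, convex minimization recovers, up to a constant, the NDCG guarantee that exact minimization of the essential loss on the label permutations would give. Three questions remain open.

(1) We do not know whether the logarithm in Theorem 1 is necessary. It enters only in inequality (8). We have not optimized the constant, which is large.

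(2) Our bounds require $f$ to be nearly stationary among all score vectors for the query. They do not show that the minimizer within a small function class has this property.

(3) The argument uses the softmax form of the classifiers. It would be useful to know which other classification losses admit a bound in terms of the soft essential loss.
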